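# Sharp integrability of the weights in second order sufficient conditions for state-constrained parabolic boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Tröltzsch proved a second order sufficiency theorem for the heat equation with non-linear boundary control and state constraints $\int_\Omega\Phi_i\,w(t)\,dx\le c_i(t)$, using continuous weights of Sobolev class. For every smooth bounded domain in $\mathbb R^n$, $n\ge2$, we determine the exponents $q\in[1,\infty]$ for which the theorem extends to all weights in $L_q(\Omega)$. The answer is $q=\infty$ for general boundary conditions, $q\ge n/2$ if the control enters affinely, and $q\ge n/(2+\alpha)$ if it enters additively and the non-linearity is of class $C^{2,\alpha}$ in the state, $0<\alpha\le1$. Below these exponents even local optimality in $L_\infty$ can fail. For $n\ge3$, additive control and a Legendre condition, the sharp exponent for sufficiency on the critical cone is $n/2$. The counterexample in this case uses the Stefan–Boltzmann law.

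**Key words.** Boundary control, state constraint, second order condition, unbounded adjoint state, counterexample

**AMS subject classifications.** 49K20, 35K61, 90C48

## 1. Introduction

This paper studies how singular a state constraint may be before the second order test for local optimality gives a wrong answer. Our starting point is the theorem of GOLDBERG and TRÖLTZSCH [10, Theorem 4.6], which brought the two-norm technique of IOFFE [11] and MAURER [13] to parabolic boundary control. It yields quadratic growth at a regular stationary point if the second derivative of the Lagrange function is coercive on the linearized set. The weights $\Phi_i$ of its state constraints belong to $W_s^\sigma(\Omega)$ with $\sigma>n/s$. This makes the adjoint state bounded, and the proof depends on that bound.

Later work has dealt with unbounded adjoint states mainly for pointwise state constraints. We refer to RAYMOND and TRÖLTZSCH [16], CASAS, DE LOS REYES and TRÖLTZSCH [4], KRUMBIEGEL and REHBERG [12], CASAS, MATEOS and RÖSCH [6], and, for boundary control of a special reaction–diffusion system, CASAS, CHRYSAFINOS and MATEOS [3]. These results restrict the dimension or the structure of the problem. Constraints of the integral form considered here were studied by ARONNA, BONNANS and KRÖNER [1], with weights in $H^2\cap H^1_0$ and $n\le3$. For elliptic problems with finitely many integral constraints see CASAS and MATEOS [5]. As far as we know, it has not been decided how much regularity of the weights is really needed.

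We settle this question in the Lebesgue scale. For the boundary condition $\partial_\nu w=b(t,x,w,u)$ and $1\le q\le\infty$, the theorem of [10] holds for all weights in $L_q(\Omega)$ exactly in the following ranges (Theorem 5.6).

| boundary condition | range |
|---|---|
| general $b\in C^2$ | $q=\infty$ |
| $b=b_1(t,x,w)+b_2(t,x,w)u$ | $q\ge n/2$ |
| $b=b_1(t,x,w)+b_2(t,x)u$, with $b_1$ of class $C^{2,\alpha}$ in $w$ | $q\ge n/(2+\alpha)$ |

The main part is the counterexample behind the last two lines. Let $2<m<n$, and consider the minimization of $\frac12\|u-u_d\|_2^2$ subject to the heat equation and

$$\partial_\nu w+|w|^{m-1}w=u,\qquad 0\le u\le1,\qquad \int_\Omega\Phi\,w(t)\,dx\le\sqrt{T-t}.$$

We construct a smooth $u_d$ and a weight $\Phi$, lying in $L_q$ for all $q<n/m$, for which $u^o=0$ is regular and stationary. The gradient of the Lagrange function is at least $1$ almost everywhere, and its second derivative equals $\|z\|_2^2$ in every direction $z$. Nevertheless, $u^o$ is not locally optimal in $L_\infty$.

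This failure differs from the one in the example of DUNN [7], where the cone of test directions is too small. Here no enlargement of the cone can help. The weight is a sum of thin boundary layers, each of which measures the present heat flux through the boundary and almost ignores the earlier flux. A short pulse of heat is invisible to such a layer, but the non-linear heat loss that follows the pulse is not.

We use the following *notation*. The domain $\Omega\subset\mathbb R^n$, $n\ge2$, is bounded with $C^\infty$ boundary $\Gamma$, and $\tau$ is the trace operator. For fixed $T>0$ we put

$$\Omega_T=(0,T)\times\Omega,\qquad \Sigma=(0,T)\times\Gamma,\qquad N=n+1.$$

The norms of $L_s(\Sigma)$ and of the Lorentz space $L_{s,r}(\Sigma)$ are $\|\cdot\|_s$ and $\|\cdot\|_{s,r}$. Integrals without a domain are taken over $\Sigma$. Generic positive constants are denoted by $c$ and $C$.

## 2. Formulation of the control problem

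Problem (P) is to minimize

$$F(w,u)=\int_\Omega\varphi(x,w(T,x))\,dx+\int_{\Omega_T}\psi(t,x,w)\,dx\,dt+\int_\Sigma\chi(t,x,w,u)\,dS\,dt$$

subject to

$$w_t=\Delta w-w\ \text{ in }\Omega_T,\qquad w(0)=w_0,\qquad \partial_\nu w=b(t,x,w,u)\ \text{ on }\Sigma,\tag{2.1}$$

$$u\in U_{ad}=\{u\in L_\infty(\Sigma):u_1\le u\le u_2\},\tag{2.2}$$

$$(G_iw)(t):=\int_\Omega\Phi_i(x)w(t,x)\,dx\le c_i(t)\quad\text{on }[0,T],\quad i=1,\dots,l.\tag{2.3}$$

The functions $\varphi,\psi,\chi,b$ are of class $C^2$ on the closures of their domains. Further, $w_0\in C(\overline\Omega)$, $c_i\in C[0,T]$, and $u_1<u_2$ are bounded and measurable. For now we require only $\Phi_i\in L_1(\Omega)$.

We call the control *affine* if $b=b_1(t,x,w)+b_2(t,x,w)u$, and *additive* if in addition $b_2$ is independent of $w$.

For $\beta\in\mathbb R$, let $E_\beta(t,x,y)$ be the Green function of $w_t=\Delta w-w$, $\partial_\nu w+\beta w=0$. It is smooth for $t>0$, non-negative, and symmetric in $x,y$. For $j=0,1,\dots$ it satisfies the classical estimate

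$$|\partial_t^jE_\beta(t,x,y)|\le Ct^{-j-n/2}\exp\Big(-\frac{|x-y|^2}{Ct}\Big),\qquad 0<t\le T+1,\quad x,y\in\overline\Omega,\tag{2.4}$$

where $C=C(j,\beta,\Omega,T)$. See EIDEL'MAN and IVASISHEN [8], and also OUHABAZ [15, Chapters 4 and 6]. Let $S_\beta(t)$ be the semigroup with this kernel, which is strongly continuous on $C(\overline\Omega)$. Put

$$(L_\beta g)(t,x)=\int_0^t\!\!\int_\Gamma E_\beta(t-s,x,y)g(s,y)\,dS_y\,ds,\qquad K_\beta=\tau L_\beta .$$

Thus $L_\beta g$ is the solution with $\partial_\nu w+\beta w=g$ and $w(0)=0$. We omit the index when $\beta=0$.

Integration of (2.4) gives

$$\int_\Gamma|\partial_t^jE_\beta(t,x,y)|\,dS_y\le Ct^{-j-1/2},\qquad \int_\Omega|\partial_t^jE_\beta(t,x,y)|\,dy\le Ct^{-j}.\tag{2.5}$$

Hence $K_\beta$ and its adjoint are bounded in $L_s(\Sigma)$ for $1\le s\le\infty$, and

$$\|\tau S_\beta(\cdot)\Phi\|_1\le C\|\Phi\|_{L_1(\Omega)},\qquad \|(L_\beta g)(T)\|_{L_1(\Omega)}\le C\|g\|_1.\tag{2.6}$$

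For bounded $g$ the function $L_\beta g$ is continuous, and (2.5) with $j=0,1$ yields

$$|(L_\beta g)(T,x)-(L_\beta g)(t,x)|\le C\|g\|_\infty\sqrt{T-t}.\tag{2.7}$$

By Schur's test, the kernel $E_\beta(t,\cdot,\cdot)$ has norm at most $Ct^{-1/2}$ in $L_2(\Gamma)$, and at most $Ct^{-1/4}$ from $L_2(\Gamma)$ to $L_2(\Omega)$. Therefore the map

$$g\mapsto\big(Kg,\ Lg,\ (Lg)(T)\big),\qquad L_2(\Sigma)\to L_2(\Sigma)\times L_2(\Omega_T)\times L_2(\Omega),\tag{2.8}$$

is bounded. It is also compact, since cutting off small times approximates it in norm by operators with bounded kernels.

**DEFINITION 1.** A pair $(w,u)\in C(\overline{\Omega_T})\times U_{ad}$ is *admissible* if $w=S(\cdot)w_0+Lb(\cdot,w,u)$ and (2.3) holds. We say that *quadratic growth* holds at an admissible pair $(w^o,u^o)$ if there are $\kappa,\varepsilon>0$ such that

$$F(w,u)\ge F(w^o,u^o)+\kappa\|u-u^o\|_2^2$$

for all admissible pairs with

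$$\|w-w^o\|_{C(\overline{\Omega_T})}+\|u-u^o\|_\infty\le\varepsilon.\tag{2.9}$$

The same property with $\kappa=0$ is called *local optimality*.

## 3. First order conditions and the adjoint state

Fix an admissible pair $(w^o,u^o)$. Derivatives written without arguments are evaluated at this pair, and $b'',\chi''$ denote the Hessians with respect to $(w,u)$. For $z\in L_2(\Sigma)$ the linearized state $k_z$ is defined by

$$k_z=L(b_wk_z+b_uz).$$

The pair is *regular* if there is $\bar z\in U_{ad}-u^o$ with $G_i(w^o+k_{\bar z})<c_i$ on $[0,T]$ for all $i$.

Let $\beta_0>0$ bound $|\partial b/\partial w|$ and $|\partial b/\partial u|$ for $|w-w^o(t,x)|\le1$ and $u_1\le u\le u_2$. The positive operator

$$\hat K:=K_{-\beta_0}=\sum_{j\ge0}\beta_0^jK^{j+1}$$

will serve as a majorant. The series converges in every $L_s(\Sigma)$, because $K$ is a weakly singular Volterra operator.

Put $P_i^t(s,\cdot)=\tau S(t-s)\Phi_i$ for $s<t$, and $P_i^t(s,\cdot)=0$ otherwise. For bounded $g$, Fubini's theorem gives

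$$(G_iLg)(t)=\int P_i^t\,g.\tag{3.1}$$

Given finite non-negative measures $\lambda_i$ on $[0,T]$, the *adjoint state* $p\in L_1(\Sigma)$ is the solution of $p=K^*(b_wp)+p_0$, where

$$p_0=K^*\chi_w+\tau S(T-t)\varphi_w+\int_t^T\tau S(s-t)\psi_w(s)\,ds+\sum_i\int_{[0,T]}P_i^s\,d\lambda_i(s).$$

This is the function (3.11) of [10]. The first three terms of $p_0$ are bounded, and the Neumann series shows that

$$|p|\le|p_0|+\beta_0\hat K^*|p_0|.\tag{3.2}$$

Equivalently, $p$ is characterized by the identity

$$\int pg=\int(\chi_w+pb_w)y+\int_\Omega\varphi_w\,y(T)+\int_{\Omega_T}\psi_w\,y+\sum_i\int_{[0,T]}G_iy\,d\lambda_i\tag{3.3}$$

for all $g\in L_\infty(\Sigma)$ and $y=Lg$.

Set $H_u=\chi_u+pb_u$. The pair is *stationary*, with multipliers $\lambda_i$, if

$$\int H_u(u-u^o)\ge0\quad\forall u\in U_{ad},\qquad \int_{[0,T]}(G_iw^o-c_i)\,d\lambda_i=0\quad\forall i.\tag{3.4}$$

The next two lemmas replace the boundedness of $p$. The first is a standard consequence of fractional integration in Lorentz spaces, cf. O'NEIL [14].

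**LEMMA 3.1.** *The operator $\hat K$ is bounded from $L_s(\Sigma)$ to $L_\infty(\Sigma)$ for $s>N$. For $f,g\ge0$ and $2\le m<N$,*

$$\int f\,(\hat Kg)^m\le C\|f\|_{N/m,\infty}\|g\|_m^m,\qquad \|\hat K^*f\|_{N,\infty}\le C\|f\|_{N/2,\infty}.\tag{3.5}$$

*Proof:* By (2.4), the kernel of $\hat K$ is at most $C(|t-s|^{1/2}+|x-y|)^{-n}$. A parabolic ball of radius $r$ meets $\Sigma$ in a set of measure at most $Cr^N$. So the kernel is uniformly bounded in $L_{N/n,\infty}$ with respect to either variable. This gives the first assertion.

By the weak Young inequality [9, Theorem 6.36], $\hat K$ and $\hat K^*$ map $L_s$ to $L_{s^*}$ for $1<s<N$ and $1/s^*=1/s-1/N$. By real interpolation [2, §5.3], they map $L_{s,r}$ to $L_{s^*,r}$ for $1\le r\le\infty$. The choice $s=N/2$, $r=\infty$ gives the second inequality in (3.5). The first follows from the choice $s=r=m$ and Hölder's inequality

$$\int f(\hat Kg)^m\le C\|f\|_{N/m,\infty}\|\hat Kg\|_{m^*,m}^m.\qquad\square$$

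Let $\mathcal P$ be the family of all functions $\Pi=|f|+\hat K^*|f|$, where $f$ is $p$ or one of the $P_i^t$. By (2.6), this family is bounded in $L_1(\Sigma)$.

**LEMMA 3.2.**

(i) *If all $\tau S(\cdot)\Phi_i$ are bounded on $\Sigma$, then $\mathcal P$ is bounded in $L_\infty(\Sigma)$.*

(ii) *If all $\Phi_i\in L_q(\Omega)$, $1<q<\infty$, then $\mathcal P$ is bounded in $L_{qN/n}(\Sigma)$.*

(iii) *Let $2\le m\le n$ and all $\Phi_i\in L_{n/m}(\Omega)$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that each $\Pi\in\mathcal P$ satisfies*

$$\Pi\le f+C_\varepsilon\quad\text{for some }f\ge0\text{ with }\|f\|_{N/m,\infty}\le\varepsilon.\tag{3.6}$$

*Proof:* The map $\Phi\mapsto\tau S(\cdot)\Phi$ is bounded from $L_\infty$ to $L_\infty$. It is also bounded from $L_1$ to $L_{N/n,\infty}$, since this space is normable and contains the functions $E(\cdot,\cdot,y)$, $y\in\Omega$, as a bounded set. By the Marcinkiewicz theorem, the map is bounded from $L_q$ to $L_{qN/n}$ for $1<q<\infty$.

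Time shifts, integration against $\lambda_i$, and $\hat K^*$ preserve bounds in all these spaces. Together with (3.2), this proves (i) and (ii). For (iii), split each $\Phi_i$ into a bounded function and a function of small $L_{n/m}$ norm, and estimate the two contributions separately. $\square$

## 4. Second order sufficient optimality conditions

For bounded $z_1,z_2$ and $k_j=k_{z_j}$, the second derivative of the Lagrange function is

$$Q[z_1,z_2]=\int(k_1,z_1)(\chi''+pb'')(k_2,z_2)^\top+\int_{\Omega_T}\psi_{ww}k_1k_2+\int_\Omega\varphi_{ww}k_1(T)k_2(T).$$

The *linearized set* $\mathcal M$ consists of all $z=s(u-u^o)$, with $s\ge0$ and $u\in U_{ad}$, such that $G_i(w^o+k_z)\le c_i$ for all $i$. Since $\|k_z\|_2\le C\|z\|_2$, the second order condition of [10] is equivalent to

$$Q[z,z]\ge\delta\|z\|_2^2\quad\text{for some }\delta>0\text{ and all }z\in\mathcal M.\tag{4.1}$$

We distinguish three sets of assumptions.

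**(a)** All $\tau S(\cdot)\Phi_i$ are bounded on $\Sigma$. This holds in particular for $\Phi_i\in L_\infty(\Omega)$.

**(b)** The control is affine, and $\Phi_i\in L_{n/2}(\Omega)$.

**(c)** The control is additive, and $n\ge3$. For some $\alpha\in(0,1]$, the function $\partial_w^2b_1$ is locally $\alpha$-Hölder continuous in $w$, uniformly in $(t,x)$, and $\Phi_i\in L_{n/(2+\alpha)}(\Omega)$.

**THEOREM 4.1.** *Assume (a), (b) or (c). If $(w^o,u^o)$ is regular and stationary and satisfies (4.1), then quadratic growth holds. In cases (b) and (c), if $\chi$ is a polynomial of degree at most two in $u$, then $\|u-u^o\|_\infty$ may be replaced by $\|u-u^o\|_2$ in (2.9).*

For the proof, consider a sequence of admissible pairs $(w,u)$ with $u\ne u^o$ that tends to $(w^o,u^o)$ in the relevant sense. We suppress its index and write

$$h=u-u^o,\qquad y=w-w^o,\qquad k=k_h,\qquad\rho=\|h\|_2.$$

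**LEMMA 4.2.** *Under (a), (b) or (c), the following hold along such a sequence:*

$$F(w,u)-F(w^o,u^o)=\int H_uh-\sum_i\int_{[0,T]}G_iy\,d\lambda_i+\tfrac12Q[h,h]+o(\rho^2),\tag{4.2}$$

$$\omega:=\max_i\|G_i(y-k)\|_{C[0,T]}=O(\rho^{4/3}),\tag{4.3}$$

$$Q[h,z]=o(\rho^{2/3})\quad\text{for each fixed }z\in L_\infty(\Sigma).\tag{4.4}$$

We do not claim that $Q$ is bounded on $L_2(\Sigma)$, as required in assumption (A2) of [10]. It will be enough that the exponents in (4.3) and (4.4) add up to $2$.

*Proof:* Put $Y=\hat K|h|$ and $g=Y+|h|$. The functions $h$ are uniformly bounded and tend to zero in every $L_s$, $s<\infty$. Hence

$$\|g\|_\infty\le C,\qquad\|g\|_2\le C\rho,\qquad\|Y\|_\infty\to0.$$

Introduce the Taylor remainders

$$e=b(\cdot,w,u)-b(\cdot,w^o,u^o)-b_wy-b_uh,\qquad e_2=e-\tfrac12(y,h)b''(y,h)^\top.$$

We have $|y|\le\beta_0K(|y|+|h|)$ on $\Sigma$, the same inequality for $k$, and $y-k=L(b_w(y-k)+e)$. Iteration gives

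$$|y|+|k|\le CY,\qquad|y-k|\le\hat K|e|\qquad\text{on }\Sigma.$$

Taylor's formula now yields, with $o(1)$ uniform on $\Sigma$,

$$\begin{array}{lll}
\text{(a)}&|e|\le Cg^2,&|e_2|\le o(1)g^2,\\
\text{(b)}&|e|\le CgY,&|e_2|\le o(1)Y^2+CY^2|h|,\\
\text{(c)}&|e|\le CY^2,&|e_2|\le CY^{2+\alpha}.
\end{array}$$

In case (a) we have $\|g\|_\infty\to0$. Thus $\|e\|_2=o(\rho)$ in all three cases.

Apply (3.3) to the boundary datum $b(\cdot,w,u)-b(\cdot,w^o,u^o)$, and expand $F$ and $b$ to second order. We obtain the two linear terms in (4.2), the expression for $\frac12Q[h,h]$ with $y$ in place of $k$, and remainders.

By (2.8), the remainders of $\varphi,\psi,\chi$ contribute $o(\rho^2)$. If $\chi$ is quadratic in $u$, this does not require $\|h\|_\infty\to0$, since its remainder is at most $o(1)y^2+C|y|g^2$. Replacing $y$ by $k$ in the quadratic terms without $p$ costs at most $C\rho\|e\|_2=o(\rho^2)$, again by (2.8). So (4.2) follows once we show that

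$$I_1=\int|p||e_2|\qquad\text{and}\qquad I_2=\int|p|\,\tilde g\,\hat K|e|$$

are $o(\rho^2)$. Here $\tilde g=g$ in cases (a) and (b). In case (c), where $b_{wu}=b_{uu}=0$, we take $\tilde g=Y$. Moreover, (3.1) and the definition of $Q$ give

$$\omega\le C\sup_{\Pi\in\mathcal P}\int\Pi|e|,\qquad|Q[h,z]|\le C\rho+C\int|p|\tilde g.\tag{4.5}$$

*Case (a).* By Lemma 3.2(i), $I_1+I_2=o(\rho^2)$, $\omega=O(\rho^2)$ and $Q[h,z]=O(\rho)$.

*Case (b).* We use (3.5) and (3.6) with $m=2$. They give $\int\Pi Y^2\le C\rho^2$, uniformly in $\Pi\in\mathcal P$. Writing $|p|\le f+C_\varepsilon$ as in (3.6), we find

$$I_1\le o(\rho^2)+C\varepsilon\rho^2+C_\varepsilon\|Y\|_\infty\rho^2.$$

Since $\|(\hat K^*f)^2\|_{N/2,\infty}\le C\varepsilon^2$, we also have

$$\int fg\,\hat K(gY)\le C\int(\hat K^*f)\,gY\le C\|g\|_2\Big(\int(\hat K^*f)^2Y^2\Big)^{1/2}\le C\varepsilon\rho^2.$$

Hence $I_2\le C\varepsilon\rho^2+C_\varepsilon\|Y\|_\infty\rho^2$. As $\varepsilon$ is arbitrary, (4.2) follows.

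Chebyshev's inequality gives $|\{g>s\}|\le C\rho^2s^{-2}$, and $g$ is uniformly bounded. Integrating the cube roots of the distribution functions, we obtain

$$\|g\|_{3,1}+\|g^2\|_{3,1}\le C\rho^{2/3}.$$

Because $N/2\ge3/2$, (3.6) and Hölder's inequality now imply

$$\int\Pi g^2\le C\rho^{2/3},\qquad\int|p|g\le C\varepsilon\rho^{2/3}+C_\varepsilon\rho.$$

The second estimate and (4.5) prove (4.4). The first gives

$$\int\Pi gY\le\Big(\int\Pi g^2\Big)^{1/2}\Big(\int\Pi Y^2\Big)^{1/2}\le C\rho^{4/3},$$

which proves (4.3).

*Case (c).* Take $m=2+\alpha\le3\le n$. By (3.5) and (3.6),

$$\int\Pi Y^m\le C\varepsilon\|h\|_m^m+C_\varepsilon\|Y\|_m^m\le\big(C\varepsilon+C_\varepsilon\|Y\|_\infty^\alpha\big)\rho^2.$$

Thus $\int\Pi Y^m$ and $\int\Pi Y^3$ are $o(\rho^2)$, uniformly in $\Pi$. This settles $I_1$. It also settles $I_2$, since Young's inequality under the integral sign gives $Y\hat K(Y^2)\le CY^3+\hat K(Y^3)$.

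Finally, Hölder's inequality for the measure $\Pi\,dS\,dt$ yields $\int\Pi Y^2=o(\rho^{4/3})$ and $\int\Pi Y=o(\rho^{2/3})$. Now (4.3) and (4.4) follow from (4.5). $\square$

*Proof of Theorem 4.1:* If the assertion fails, there is a sequence as above with

$$F(w,u)-F(w^o,u^o)<\delta\rho^2/4.$$

By regularity, $G_i(w^o+k_{\bar z})\le c_i-\delta_0$ for some $\delta_0>0$. By admissibility, $G_i(w^o+k)\le c_i+\omega$. As in [10, Lemma 4.5], we form the convex combination

$$z=(1-s)h+s\bar z\in\mathcal M,\qquad s=\frac{\omega}{\omega+\delta_0}=O(\rho^{4/3}).$$

Then $\|z\|_2=\rho+o(\rho)$, and (4.4) gives $Q[z,z]=(1-s)^2Q[h,h]+o(\rho^2)$. So (4.1) implies $Q[h,h]\ge\delta\rho^2-o(\rho^2)$. By (3.4), the terms $\int H_uh$ and $-\int_{[0,T]} G_iy\,d\lambda_i$ in (4.2) are non-negative. We conclude that $F(w,u)-F(w^o,u^o)\ge\delta\rho^2/2-o(\rho^2)$, a contradiction. $\square$

For additive controls, (4.1) can be weakened. Let $n\ge3$ and $\Phi_i\in L_{n/2}(\Omega)$. By Lemma 3.2(ii), $\mathcal P$ is bounded in $L_2(\Sigma)$. Hence $H_u\in L_2(\Sigma)$, and $z\mapsto G_ik_z$ is continuous from $L_2(\Sigma)$ to $C[0,T]$. By (3.5), $Q$ extends continuously to $L_2(\Sigma)$.

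The *critical cone* $\mathcal C$ is the set of all $z\in L_2(\Sigma)$ satisfying

$$z\ge0\text{ where }u^o=u_1,\qquad z\le0\text{ where }u^o=u_2,\qquad\int H_uz=0,\tag{4.6}$$

and, for all $i$,

$$G_ik_z\le0\text{ where }G_iw^o=c_i,\qquad\int_{[0,T]}G_ik_z\,d\lambda_i=0.$$

**THEOREM 4.3.** *Let $n\ge3$, let the control be additive, and let $\Phi_i\in L_{n/2}(\Omega)$. Suppose that $(w^o,u^o)$ is stationary, that $\chi_{uu}\ge\gamma_0>0$ on $\Sigma$, and that $Q[z,z]>0$ for all $z\in\mathcal C\setminus\{0\}$. Then quadratic growth holds.*

*Proof:* With Lemma 4.2 at hand, the usual contradiction argument applies, cf. [4]. If the assertion fails, there is a sequence with $F(w,u)-F(w^o,u^o)\le o(\rho^2)$ and $h/\rho\rightharpoonup z$ in $L_2(\Sigma)$.

By (4.2), the non-negative terms $\int H_uh$ and $-\int_{[0,T]} G_iy\,d\lambda_i$ are $O(\rho^2)$, and $\limsup Q[h,h]/\rho^2\le0$. Moreover, $G_iy\le0$ wherever $G_iw^o=c_i$. Dividing by $\rho$ and using (4.3), we obtain $z\in\mathcal C$.

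Write $Q[z,z]=\int\chi_{uu}z^2+Q_0(z)$. By (3.5) and (3.6), replacing $p$ by a suitable bounded truncation changes $Q_0(z)$ by at most $C\varepsilon\|z\|_2^2$. Since (2.8) is compact, $Q_0$ is weakly sequentially continuous. It follows that $Q[z,z]\le0$, so $z=0$. But then $\liminf Q[h,h]/\rho^2\ge\gamma_0$, a contradiction. $\square$

## 5. Sharpness of the exponents

The examples are built with a single state constraint,

$$(Gw)(t)=\int_\Omega\Phi\,w(t)\,dx\le\sqrt{T-t},\tag{5.1}$$

and the reference pair $(w^o,u^o)=(0,0)$. The constraint is active only at $T$, and the multiplier is the unit mass at $T$.

If $w=L_\beta g$ and $\|g\|_\infty$ is sufficiently small, depending on $\|\Phi\|_{L_1(\Omega)}$, then (2.7) shows that

$$(Gw)(T)<0\quad\Longrightarrow\quad(Gw)(t)<\sqrt{T-t}\ \text{ on }[0,T].\tag{5.2}$$

So admissibility and regularity need only be checked at the final time.

We begin with general boundary conditions. Here assumption (a) is necessary for each individual weight.

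**THEOREM 5.1.** *Let $\Phi\in L_1(\Omega)$, and suppose that $\tau S(\cdot)\Phi$ is unbounded on $\Sigma$. Then there is a problem (P) with smooth $b,\chi$ and constraint (5.1) in which $(0,0)$ is regular and stationary and $Q[z,z]=\|z\|_2^2$, but $(0,0)$ is not locally optimal.*

*Proof:* The function $p=\tau S(T-\cdot)\Phi$ is smooth for $t<T$. Choose $\mu\in C^\infty[0,T]$, vanishing near $T$, with $\mu p\not\equiv0$. Set $h_0=\mu p/\|\mu p\|_2^2$, and take

$$b=\mu u+u^3,\qquad\chi=\tfrac12u^2-\mu p\,u,\qquad\varphi=\psi=w_0=0,\qquad-1\le u\le1.$$

The adjoint state is $p$. We have $H_u=0$ and $Q[z,z]=\|z\|_2^2$. For $\bar z=-\varepsilon h_0$ we get $(Gk_{\bar z})(T)=-\varepsilon$, so regularity follows from (5.2).

For small $a>0$, the set $D=\{|p|\ge2/a\}$ has positive measure, and $\mu=0$ on $D$. Put

$$s=a^2|D|,\qquad u=-a\,\mathrm{sign}(p)\,1_D+sh_0.$$

The associated state satisfies

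$$(Gw)(T)=\int p(\mu u+u^3)\le-2s+s+O(s^3)<0,\qquad F(w,u)=-\tfrac s2+O(s^2)<0.$$

By (5.2), these pairs are admissible for small $a$. They tend uniformly to $(0,0)$ as $a\to0$. $\square$

**REMARK 1.** Theorem 5.1 applies to $\Phi(x)=\log\log(3\,\mathrm{diam}\,\Omega/|x-x_0|)$ with $x_0\in\Gamma$. Indeed, for every $j$,

$$(S(t)\Phi)(x_0)\ge(S(t)\min(\Phi,j))(x_0)\to j\qquad(t\downarrow0).$$

This weight belongs to $W_n^1(\Omega)$. It therefore lies in every $L_q(\Omega)$, $q<\infty$, and in $W_s^{n/s}(\Omega)$ for $n<s<\infty$. In particular, the condition $\sigma>n/s$ on the weights in [10] cannot be relaxed to $\sigma=n/s$.

We turn to additive controls and consider the problem

$$\begin{gathered}
F(u)=\tfrac12\|u-u_d\|_2^2=\min!,\qquad0\le u\le1,\qquad\text{(5.1)},\\
w_t=\Delta w-w,\qquad w(0)=0,\qquad\partial_\nu w+\beta w+d(w)=u.
\end{gathered}\tag{5.3}$$

Here $\beta\ge0$, $d\in C^2(\mathbb R)$, and $\beta s+d(s)$ is non-decreasing. We assume that, for some $m$ with $2\le m<n$,

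$$d\ge0\ \text{ on }[0,\infty),\qquad cs^m\le d(s)\le Cs^2\ \text{ on }[0,1].\tag{5.4}$$

By monotonicity, every control has a unique continuous state [17, Chapter 5], and this state is non-negative. Therefore

$$0\le w=L_\beta(u-d(w))\le L_\beta u.\tag{5.5}$$

Since $d'(0)=0$, identity (3.3) shows that the adjoint state at $(0,0)$ is $p=\tau S_\beta(T-\cdot)\Phi$. Consequently,

$$H_u=p-u_d,\qquad Q[z,z]=\|z\|_2^2-d''(0)\int p\,k_z^2.\tag{5.6}$$

**THEOREM 5.2.** *Under these assumptions there are $u_d\in C^\infty(\overline\Sigma)$ and a weight $\Phi$, belonging to $L_q(\Omega)$ for all $1\le q<n/m$, such that:*

(i) *$(0,0)$ is regular and stationary for (5.3), and $H_u\ge1$ almost everywhere on $\Sigma$;*

(ii) *there are admissible pairs $(w^j,u^j)$, converging uniformly to $(0,0)$, with $F(u^j)<F(0)$.*

We prepare the proof with three lemmas. The first differentiates the classical square root law for the surface temperature under a constant flux.

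**LEMMA 5.3.** *Let $\gamma(t,x)=\int_\Gamma E_\beta(t,x,y)\,dS_y$. For each integer $M\ge0$, the function $t^{M+1/2}(-\partial_t)^M\gamma(t,x)$ tends to a positive constant as $t\downarrow0$, uniformly for $x\in\Gamma$.*

*Proof:* Put $V=L_\beta1$, so that $V_t=\gamma$. The function

$$W(t,\xi)=\int_0^t(\pi s)^{-1/2}e^{-\xi^2/(4s)}\,ds,\qquad\xi>0,$$

satisfies $W_t=W_{\xi\xi}$, $W_\xi(t,0+)=-1$, $|W_\xi|\le1$ and $0\le W\le2\sqrt{t/\pi}$.

Let $U$ be the product of $W(t,\mathrm{dist}(x,\Gamma))$ and a smooth cut-off in $x$. We take the cut-off equal to $1$ near $\Gamma$ and supported where the distance is smooth. Then $U(0)=0$, the function $U_t-\Delta U+U$ is bounded, and $\partial_\nu U+\beta U=1+O(\sqrt t)$. Duhamel's formula and (2.5) give $U-V=O(t)$. Hence

$$V(t,x)=2\sqrt{t/\pi}+O(t)\qquad\text{uniformly on }\Gamma.$$

The functions $s\mapsto\varepsilon^{-1/2}V(\varepsilon s,x)$ thus converge uniformly on $[1,2]$ to $2\sqrt{s/\pi}$ as $\varepsilon\downarrow0$. By (2.5), they are bounded in $C^{M+2}[1,2]$. By interpolation they converge in $C^{M+1}[1,2]$, uniformly in $x$. Evaluating the derivative of order $M+1$ at $s=1$ proves the lemma, since $(-\partial_s)^Ms^{-1/2}>0$. $\square$

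Fix $x_0\in\Gamma$. For $0<R\le1$ put $\zeta(x)=e^{-|x-x_0|/R}$ and

$$Z_M(t,x)=\int_\Gamma(-\partial_t)^ME_\beta(t,x,y)\,\zeta(y)\,dS_y.$$

The semigroup property gives $S_\beta(t)Z_M(s)=Z_M(t+s)$. These solutions decay like a high power of $t$ and yet remain positive on the boundary for times up to order $R^2$.

**LEMMA 5.4.** *For each $M\ge0$ there are $c,C>0$ and $\theta_M\in(0,1)$, independent of $R$, such that*

$$\|Z_M(t)\|_{C(\overline\Omega)}\le Ct^{-M-1/2},\qquad\|Z_M(t)\|_{L_1(\Omega)}\le Ct^{-M}R^{n-1}\qquad(0<t\le T+1),\tag{5.7}$$

$$Z_M(t,x)\ge c\,t^{-M-1/2}\zeta(x)\qquad(x\in\Gamma,\ 0<t\le\theta_MR^2).\tag{5.8}$$

*Proof:* The bounds (5.7) follow from (2.5), because $\zeta\le1$ and $\int_\Gamma\zeta\,dS\le CR^{n-1}$. For $t\le\theta R^2$ with $\theta\le1$,

$$\Big|\frac{\zeta(y)}{\zeta(x)}-1\Big|\le e^{|x-y|/R}-1\le\sqrt\theta\,\frac{|x-y|}{\sqrt t}\,e^{|x-y|/\sqrt t}.$$

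The Gaussian in (2.4) absorbs the last two factors. Therefore

$$\big|Z_M(t,x)/\zeta(x)-(-\partial_t)^M\gamma(t,x)\big|\le C\sqrt\theta\,t^{-M-1/2}.$$

For small $\theta$, (5.8) follows from Lemma 5.3. $\square$

The next lemma constructs one layer of the weight, together with a control that exploits it.

**LEMMA 5.5.** *Let $1\le q<n/m$, and let $h_0\in L_\infty(\Sigma)$ satisfy $0\le h_0\le1$. For small $R$ there are $\Psi_R\in C(\overline\Omega)$ and $z_R\ge0$ with the following properties. Put*

$$p_R=\tau S_\beta(T-\cdot)\Psi_R,\qquad u_R=z_R+R^Nh_0,$$

*and let $w_R$ be the state of $u_R$. Then, as $R\downarrow0$,*

$$\|\Psi_R\|_{L_q(\Omega)}\to0,\qquad p_R\ge-CR,\tag{5.9}$$

$$\|z_R\|_\infty\to0,\qquad\|z_R\|_1=o(R^N),\tag{5.10}$$

$$R^{-N}\int_\Omega\Psi_R\,w_R(T)\,dx\to-\infty.\tag{5.11}$$

*Proof:* Choose $\eta>0$ and then an integer $M$ such that

$$3\eta<n/q-m,\qquad2\eta(M-1)\ge m+1.$$

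Let $\theta=\min(\theta_0,\theta_M)$, and define

$$r=R^{1+\eta},\qquad A=R^{2-m-\eta}r^{2M-1},\qquad\Psi_R=A\,Z_M(r^2).$$

Then $p_R(t,x)=A\,Z_M(T-t+r^2,x)$. We take $R$ so small that $r^2<\theta R^2/4$ and $R^2<T$.

*The weight.* By (5.7),

$$\|\Psi_R\|_{L_\infty(\Omega)}\le CR^{-m-3\eta},\qquad\|\Psi_R\|_{L_1(\Omega)}\le CR^{n-m-2\eta}.$$

Hence $\|\Psi_R\|_{L_q(\Omega)}\le CR^{n/q-m-3\eta}\to0$. For $T-t\ge\theta R^2/4$, (5.7) gives

$$|p_R(t,x)|\le CAR^{-2M-1}=CR^{-m+2\eta(M-1)}\le CR.\tag{5.12}$$

For $T-t\le\theta R^2/4$, (5.8) gives $p_R\ge0$. This proves (5.9). On the set

$$D_R=(T-r^2,T)\times\{x\in\Gamma:|x-x_0|<R\}$$

we have $p_R\ge cAr^{-2M-1}$ by (5.8). Thus

$$\int_{D_R}p_R\ge cAr^{1-2M}R^{n-1}=cR^{N-m-\eta}.\tag{5.13}$$

*The control.* Put $a=R^{\eta/(2m)}$ and

$$J=\big(T-\tfrac12\theta R^2,\ T-\tfrac14\theta R^2\big),\qquad z_R(t,x)=a\,1_J(t)\,\zeta(x).$$

Then $\|z_R\|_\infty\le a$ and $\|z_R\|_1\le CaR^N$, which gives (5.10). By (5.5) and (2.5),

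$$0\le w_R\le C(aR+R^N)\le CaR,\qquad\|d(w_R)\|_1\le C\|u_R\|_1\le CR^N.$$

For $(t,x)\in D_R$ and $s\in J$ we have $0<t-s<\theta R^2/2$. So (5.8) with $M=0$ yields

$$w_R(t,x)\ge a\int_JZ_0(t-s,x)\,ds-C\|d(w_R)\|_\infty\ge caR-C(aR)^2.$$

For small $R$, it follows from (5.4) that $d(w_R)\ge c(aR)^m$ on $D_R$.

*The terminal value.* We have

$$\int_\Omega\Psi_Rw_R(T)\,dx=\int p_Rz_R+R^N\int p_Rh_0-\int p_R\,d(w_R).$$

The first term on the right is $O(R^N)$ by (5.12), and the second is $O(R^N)$ by (2.6). In the third we use (5.13) on $D_R$, and $p_R\ge-CR$ elsewhere. This gives

$$\int_\Omega\Psi_Rw_R(T)\,dx\le CR^N-c(aR)^mR^{N-m-\eta}=CR^N-cR^{N-\eta/2},$$

and (5.11) follows. $\square$

*Proof of Theorem 5.2:* Choose $\Psi^0\in C(\overline\Omega)$ taking the values $4$ and $-1$ at two points of $\Gamma$. The function $p^0=\tau S_\beta(T-\cdot)\Psi^0$ is continuous on $\overline\Sigma$ and takes these values too. Choose $u_d\in C^\infty(\overline\Sigma)$ with

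$$p^0-3\le u_d\le p^0-2.$$

Let $h_0$ be the characteristic function of $\{u_d>0\}$, so that $\int u_dh_0>0$. For this $h_0$, the controls of Lemma 5.5 satisfy

$$F(u_R)-F(0)=\tfrac12\|u_R\|_2^2-\int u_du_R=-R^N\int u_dh_0+o(R^N)<0\tag{5.14}$$

for small $R$. For every fixed bounded $\Psi$, (5.5) and (2.6) give

$$\int_\Omega\Psi\,w_R(T)\,dx=O(R^N).\tag{5.15}$$

By (2.6), there is also $\sigma_0>0$ such that $\tau S_\beta(T-\cdot)\Phi$ is negative on a set of positive measure whenever $\|\Phi-\Psi^0\|_{L_1(\Omega)}\le\sigma_0$.

We now use a gliding hump construction. Let $1\le q_j\uparrow n/m$. For $j=1,2,\dots$ apply Lemma 5.5 with $q=q_j$, and denote the resulting functions by $\Psi^j,p^j,u^j,w^j$. At step $j$, take $R$ so small that

$$\|\Psi^j\|_{L_{q_j}(\Omega)}\le2^{-j},\qquad\|\Psi^j\|_{L_1(\Omega)}\le2^{-j}\min(\sigma_0,\dots,\sigma_{j-1}),\qquad p^j\ge-2^{-j},$$

$$0\le u^j\le2^{-j},\qquad0\le w^j\le2^{-j},\qquad F(u^j)<F(0),$$

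$$\sigma_j:=-\int_\Omega(\Psi^0+\dots+\Psi^j)\,w^j(T)\,dx>0.$$

The first two lines can be achieved by (5.9), (5.10), (5.5) and (5.14). The last can be achieved by (5.11) and (5.15).

Put $\Phi=\sum_{j\ge0}\Psi^j$. The series converges in $L_q(\Omega)$ for every $1\le q<n/m$. By (2.6), $p=\sum_jp^j\ge p^0-1$. Hence $H_u=p-u_d\ge1$, and $(0,0)$ is stationary.

By the choice of $\sigma_0$, the set $\{p<0\}$ has positive measure. For $\bar z=\varepsilon1_{\{p<0\}}$ we get $(Gk_{\bar z})(T)=\int p\bar z<0$. For small $\varepsilon$, (5.2) gives regularity. This proves (i).

Finally,

$$(Gw^j)(T)\le-\sigma_j+\sum_{i>j}2^{-i}\sigma_j<0.$$

Since $u^j-d(w^j)\to0$ uniformly, (5.2) shows that $(w^j,u^j)$ is admissible for large $j$. This proves (ii). $\square$

Combining the results of Sections 4 and 5, we obtain the main theorem.

**THEOREM 5.6.** *Fix $\Omega$, $T$ and $q\in[1,\infty]$. Consider the assertion that quadratic growth holds at every regular stationary pair satisfying (4.1), whenever the weights belong to $L_q(\Omega)$. This assertion is true*

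1. *for all problems (P) if and only if $q=\infty$;*
2. *for all problems with affine control if and only if $q\ge n/2$;*
3. *for all problems with additive control and the Hölder condition in (c), with given $\alpha\in(0,1]$, if and only if $q\ge n/(2+\alpha)$.*

*Outside these ranges even local optimality can fail, with $Q[z,z]=\|z\|_2^2$ for all $z$.*

*Proof:* Sufficiency is Theorem 4.1. For $n=2$, sufficiency in item 3 is contained in item 2. Necessity in item 1 follows from Theorem 5.1 and Remark 1.

If $1\le q<n/(2+\alpha)$, apply Theorem 5.2 with $m=2+\alpha<n$, $\beta=0$ and $d(s)=|s|^{m-1}s$. Then $d''$ is $\alpha$-Hölder continuous and $d''(0)=0$, so $Q[z,z]=\|z\|_2^2$ by (5.6). This proves necessity in item 3. If $1\le q<n/2$, the same example with sufficiently small $\alpha$ proves necessity in item 2. $\square$

**COROLLARY 1.** *Let $n\ge3$. There is a problem with the Stefan–Boltzmann condition $\partial_\nu w+|w|^3w=u$, positive states, $\chi_{uu}=1$, and one weight belonging to $L_q(\Omega)$ for all $1\le q<n/2$, with the following property. It has a regular stationary pair with $u^o=u_1$ and $H_u\ge1$ that is not locally optimal. Hence the exponent $n/2$ in Theorem 4.3 cannot be lowered.*

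*Proof:* Let $w^o=w^o(x)>0$ solve $\Delta w^o=w^o$ with $w^o=1$ on $\Gamma$, and put $u^o=1+\partial_\nu w^o$. Take

$$w_0=w^o,\qquad u^o\le u\le u^o+1,\qquad F=\tfrac12\|u-u^o-u_d\|_2^2,\qquad c_1(t)=\int_\Omega\Phi w^o\,dx+\sqrt{T-t}.$$

In the variables $w-w^o$ and $u-u^o$, this is problem (5.3) with

$$\beta=4,\qquad d(s)=|1+s|^3(1+s)-1-4s.$$

Condition (5.4) holds with $m=2$, so Theorem 5.2 applies. All states satisfy $w\ge w^o>0$. Since $H_u\ge1$, the conditions (4.6) alone force $z=0$, and positivity on the critical cone holds trivially. $\square$

**REMARK 2.** In Theorem 5.2 and Corollary 1 the control bound is strongly active on all of $\Sigma$, with margin $1$. Second order conditions that only test directions vanishing on $\{|H_u|>\varepsilon\}$, $0<\varepsilon<1$, are therefore satisfied trivially and cannot be sufficient for these weights. The examples also remain valid if the state constraint is imposed at $t=T$ alone, so a single scalar inequality already causes the failure.
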